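# Volumes of equicorrelationality classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume of a class of binary sequences with a common aperiodic autocorrelation function is the number of its members up to shifting, negation, and reversal. In a search up to length 44, Katz, Rahman, and Ward met only the volumes 1, 2, and 4. We ask which numbers are volumes, and how long a sequence must be for its class to have a given volume. We answer both questions for odd lengths. The volumes are exactly the powers of 2, and for $k\ge2$ the least odd length with a class of volume $2^{k-1}$ is $3^k$, where that class is unique. The upper bound and the restriction to powers of 2 also hold for certain even lengths. As a consequence, at most $(n+1)^{\log_3 2}$ two-letter strings of any length $n$ share their multiset of substring compositions, which is sharp when $n+1$ is a power of 3. Over the sixth roots of unity, we exhibit a class of volume 3.

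## 1. Introduction

A detector that records only intensities reports the magnitude of a signal's Fourier transform, or equivalently the signal's autocorrelation. For a sequence of $n$ complex numbers, this can leave exponentially many essentially different candidates. The sequences used in communications and radar have terms in a small alphabet, and one expects far fewer candidates to respect that alphabet. This paper is about how many do.

We use the terminology of Katz, Rahman, and Ward [4]. A *sequence* is a Laurent polynomial $f=\sum_j f_jz^j$ over $\mathbb C$. Its *conjugate* is $\overline f=\sum_j\overline{f_j}z^{-j}$, and its *autocorrelation function* is $f\overline f$. Two sequences are *associates* if they differ by a nonzero monomial factor, and a *generalized palindrome* is a sequence associate to its conjugate. Two sequences are *equicorrelational* if their autocorrelation functions agree up to a positive constant factor. They are *trivially* so if one is associate to the other or to its conjugate.

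A sequence is *$m$-ary of length $n$* if it has exactly $n$ nonzero terms, these are consecutive, and each is an $m$th root of unity. *Binary* means $2$-ary. An *$m$-ary class* consists of all $m$-ary sequences equicorrelational to a given one. Its *volume* is the number of its members up to trivial equicorrelationality.

Katz, Rahman, and Ward found all binary classes of volume greater than 1 up to length 44. They noted that none has odd volume and that none contains a palindrome or antipalindrome. We ask which volumes are possible, and at what length each first appears.

Call a polynomial *normalized* if its constant coefficient is 1. Every nonzero sequence has exactly one normalized associate. For normalized $g$, let $\widetilde g$ be the normalized associate of $\overline g$, which we call the *reversal* of $g$. Given a factorization $f=hg_1\cdots g_k$ into normalized polynomials and a set $S\subseteq\{1,\dots,k\}$, put
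$$f_S=h\prod_{i\notin S}g_i\prod_{i\in S}\widetilde{g_i}.$$
Each $f_S$ is equicorrelational to $f$, but it may leave the alphabet. For example, $(1+z-z^3)(1+z^2+z^3)$ is binary, while reversing the second factor gives $1+2z+z^2-z^6$.

For a prime $p$, let $n'$ be the largest divisor of $n$ prime to $p$. We call $n$ *$p$-admissible* if $p\nmid n$, or if some power of $p$ is congruent to $-1$ modulo $n'$. Every odd number is $2$-admissible, and so is every $n\le44$ other than 14, 28, 30, and 42.

**Theorem 1.1.** *Let $m>1$ be a power of a prime $p$, and let $f$ be a normalized $m$-ary sequence of $p$-admissible length. Then there is a factorization $f=hg_1\cdots g_k$ into normalized polynomials over $\mathbb Z[e^{2\pi i/m}]$, with $\widetilde h=h$, such that the $2^k$ polynomials $f_S$ are distinct and are precisely the normalized $m$-ary sequences equicorrelational to $f$. The class of $f$ has volume $2^{k-1}$ if $k\ge1$, and volume 1 if $k=0$.*

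For sequences with terms 0 and 1, Lemke, Skiena, and Smith [6] proved that the corresponding count is a power of 2. In that setting a comparison of Euclidean norms shows that every factor can be reversed; see also Filaseta [3] and the recent use of this fact by Kogler [5]. We adapt that comparison, with a congruence deciding which factors can be reversed.

Our main result bounds $k$ for binary sequences. It holds at every length.

**Theorem 1.2.** *Let $f=hg_1\cdots g_k$, where $h,g_1,\dots,g_k\in\mathbb Z[z]$ are normalized and $\widetilde{g_i}\ne g_i$ for each $i$. If every $f_S$ is a binary sequence of length $n$, then $n\ge3^k$. If $n=3^k$, then for some choice of signs*
$$f=\prod_{i=0}^{k-1}\bigl(1\pm z^{3^i}-z^{2\cdot3^i}\bigr).\tag{1}$$

The sequences (1) are Kronecker products of Barker sequences of length 3, and they arise from the product construction in [4, Section 5].

**Corollary 1.3.** *A binary class of $2$-admissible length $n>3$ has volume at most $\frac12n^{\log_32}$. Equality holds if and only if $n=3^k$ and the class is that of the sequences (1). In particular, the volumes of binary classes of odd length are exactly the powers of 2. For $k\ge2$, the least odd length with a class of volume $2^{k-1}$ is $3^k$, and that length has exactly one such class.*

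This accounts for the single class of volume 2 at length 9 and the single class of volume 4 at length 27 in [4, Table 1]. Among odd lengths, volume 8 first appears at 81. Here $\log_32=0.6309\ldots$, whereas the method of [6], which rests on Smyth's theorem [8], gives the exponent $1.2324\ldots$.

Theorem 1.2 also applies to a problem from mass spectrometry. The *composition* of a string records how often each letter occurs. Two strings are *equicomposable* if their contiguous substrings have the same multiset of compositions. Let $E_n$ be the largest number of mutually equicomposable strings in $\{0,1\}^n$. Acharya, Das, Milenkovic, Orlitsky, and Pan [1] proved a bound on $E_n$ with exponent about 1.23, and showed that $E_n=(n+1)^{\log_32}$ when $n+1$ is a power of 3. The exact formula that they conjecture would imply the following bound.

**Corollary 1.4.** *For every positive integer $n$, we have $E_n\le(n+1)^{\log_32}$.*

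The proof of Theorem 1.2 uses the Mahler measure $M(g)$, the geometric mean of $|g|$ on the unit circle. Let $\varphi=(1+\sqrt5)/2$. Borwein, Hare, and Mossinghoff [2] proved that $M(g)\ge\varphi$ for the polynomials $g$ in the next theorem. That yields only $n\ge\varphi^{2k}$, so we determine all the polynomials that obstruct the bound $3^k$. Put
$$\gamma_3(z)=1+z-z^2,\qquad\gamma_5(z)=1+z-z^2-z^3+z^4.$$
Their measures are $\varphi$ and $1.7220\ldots$.

**Theorem 1.5.** *Let $g\in\mathbb Z[z]$ be nonconstant and normalized, with leading coefficient $\pm1$. Suppose that $g$ and $\widetilde g$ are coprime over $\mathbb Q$ and congruent modulo 2. If $M(g)\le\sqrt3$, then $g$ is $\gamma_3(\pm z^a)$ or $\gamma_5(\pm z^a)$ for some positive integer $a$.*

The observation in [4] about palindromes holds at every length and for every $m$.

**Proposition 1.6.** *An $m$-ary class that contains a generalized palindrome has volume 1.*

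The observation about odd volumes does not extend to every $m$.

**Proposition 1.7.** *There is a $6$-ary class of length 8 and volume 3.*

We do not determine the possible binary volumes at lengths that are not $2$-admissible. Theorem 1.2 holds there, but we do not know whether every class is generated by independent reversals.

**Open Problem 1.8.** *Is the volume of every binary class of even length a power of 2?*

Section 2 collects basic facts and proves Proposition 1.6. Sections 3 and 4 prove Theorems 1.1 and 1.5. Section 5 proves Theorem 1.2 and its two corollaries, and Section 6 proves Proposition 1.7.

## 2. Preliminaries

If $g$ is normalized of degree $d$ with leading coefficient $u$, then $\widetilde g=\overline u^{\,-1}z^d\,\overline g$. Reversal is a multiplicative involution. It replaces each root $\alpha$ by $1/\overline\alpha$, and it preserves being $m$-ary. Normalized polynomials $f$ and $f'$ are equicorrelational if and only if $f\widetilde f=f'\widetilde{f'}$ (see [4, Section 2]). They are trivially so if and only if $f'\in\{f,\widetilde f\}$. We take greatest common divisors to be normalized, and we write $J_n=1+z+\cdots+z^{n-1}$.

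The first lemma is standard; compare [4, Theorem 1.1] and [7].

**Lemma 2.1.** *Let $K$ be a subfield of $\mathbb C$ closed under complex conjugation. Normalized $f,f'\in K[z]$ are equicorrelational if and only if $f=gh$ and $f'=\widetilde gh$ for some normalized $g,h\in K[z]$.*

*Proof.* Sufficiency is clear. For necessity, let $h=\gcd(f,f')$, and write $f=gh$ and $f'=g'h$. Then $g\widetilde g=g'\widetilde{g'}$, and $g'$ is coprime to $g$, so $g'$ divides $\widetilde g$. Both are normalized and they have the same degree, so they are equal. ∎

**Lemma 2.2.** *If $f,g,h$ are normalized $m$-ary sequences of the same length and $gh=f^2$, then $f=g=h$.*

*Proof.* Otherwise let $j\ge1$ be the least index at which $f_j,g_j,h_j$ are not all equal. Comparing coefficients of $z^j$ gives $g_j+h_j=2f_j$. All three numbers have modulus 1, so they are equal, a contradiction. ∎

*Proof of Proposition 1.6.* Let $f$ and $g$ be normalized members of the class, with $\widetilde f=f$. Then $g\widetilde g=f^2$, so $g=f$ by Lemma 2.2. ∎

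We write $\|F\|^2$ for the sum of the squared moduli of the coefficients of $F$, which is also the mean of $|F|^2$ on the unit circle. Mahler measure is multiplicative and is unchanged by the substitution $z\mapsto\pm z^a$. By Jensen's formula, $M(F)$ is at least the modulus of the lowest nonzero coefficient of $F$. The inequality of arithmetic and geometric means gives $M(F)\le\|F\|$.

**Lemma 2.3.** *If nonzero polynomials satisfy $|F|^2\ge|G|^2+|H|^2$ on the unit circle, then $M(F)^2\ge M(G)^2+M(H)^2$.*

*Proof.* The geometric means of $|G/F|^2$ and $|H/F|^2$ are at most their arithmetic means, whose sum is at most 1. ∎

## 3. Proof of Theorem 1.1

Let $m>1$ be a power of $p$, and put $\zeta=e^{2\pi i/m}$, $K=\mathbb Q(\zeta)$, and $\mathfrak p=(1-\zeta)\mathbb Z[\zeta]$. Then $\mathbb Z[\zeta]/\mathfrak p=\mathbb F_p$, on which conjugation acts trivially.

A normalized $m$-ary sequence $f$ of length $n$ is congruent to $J_n$ modulo $\mathfrak p$. Its roots are algebraic units. So each normalized divisor of $f\widetilde f$ in $K[z]$ lies in $\mathbb Z[\zeta][z]$ and has a unit as its leading coefficient. Reduction modulo $\mathfrak p$ therefore preserves the degrees of these divisors and commutes with reversal.

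**Lemma 3.1.** *Let $f=gh$ be a normalized $m$-ary sequence, with $g,h\in K[z]$ normalized. Then $\widetilde gh$ is $m$-ary if and only if $\widetilde g\equiv g\pmod{\mathfrak p}$.*

*Proof.* Let $n$ be the length of $f$. If $\widetilde gh$ is $m$-ary, then $\widetilde gh\equiv J_n\equiv gh$, and we may cancel $h$.

Conversely, suppose that $\widetilde g\equiv g$, so that $\widetilde gh\equiv J_n$. The polynomial $F=z^{\deg g}\,\overline gh$ is a unit multiple of $\widetilde gh$, so its $n$ coefficients are nonzero algebraic integers. Since $F\overline F=f\overline f$, we have $\sum_jF_j\overline{F_j}=n$.

Every automorphism $\sigma$ of $K$ commutes with conjugation. Hence the numbers $|\sigma(F_j)|^2$, over all $\sigma$ and $j$, have arithmetic mean 1. Their product is a positive integer, so they all equal 1. By Kronecker's theorem, each $F_j$ is a root of unity.

Thus each coefficient $F_j/F_0$ of $\widetilde gh$ has the form $\pm\zeta^r$. If $p=2$, this is an $m$th root of unity. If $p$ is odd, congruence to 1 modulo $\mathfrak p$ forces the positive sign. ∎

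Now let $f$ be as in Theorem 1.1, with length $n$. Call a normalized divisor $g$ of $f$ in $K[z]$ *reversible* if $\widetilde g\equiv g\pmod{\mathfrak p}$. By Lemmas 2.1 and 3.1, the normalized members of the class of $f$ are the polynomials $f\widetilde g/g$ with $g$ reversible.

Suppose first that $p\nmid n$. Then $J_n$ is squarefree over $\mathbb F_p$, so the irreducible factors of $f$ are distinct and have pairwise coprime reductions. A divisor is reversible exactly when the set of roots of its reduction is closed under inversion. Hence the reversible divisors are closed under greatest common divisors and under $g\mapsto f/g$.

It follows that $f=G_1\cdots G_l$, where the $G_i$ are the minimal nonconstant reversible divisors, and that the reversible divisors are the subproducts. Number them so that $\widetilde{G_i}\ne G_i$ exactly when $i\le k$. The polynomials $G_i\widetilde{G_i}$ are pairwise coprime, because their reductions are. For $i\le k$, put $g_i=G_i/\gcd(G_i,\widetilde{G_i})$. The removed factor is its own reversal, so $\widetilde{g_i}/g_i=\widetilde{G_i}/G_i$.

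Suppose instead that a power of $p$ is $-1$ modulo $n'$. Each root of $J_n$ in characteristic $p$ is an $n'$th root of unity, so it is conjugate over $\mathbb F_p$ to its inverse. Thus every normalized divisor of $f$ is reversible.

Let $g$ be a normalized irreducible factor of $f$ with $\widetilde g\ne g$. If $f=g^2H$ or $f=g\widetilde gH$ for a polynomial $H$, then $g^2H$, $g\widetilde gH$, and $\widetilde g^{\,2}H$ are all $m$-ary, contrary to Lemma 2.2. So $g$ occurs once in $f$, and $\widetilde g$ does not occur. Let $g_1,\dots,g_k$ be all such factors.

In both cases $h=f/(g_1\cdots g_k)$ is its own reversal, and the normalized members of the class are the $f_S$. They are distinct because $g_1,\widetilde{g_1},\dots,g_k,\widetilde{g_k}$ are nonconstant and pairwise coprime. Reversing $f_S$ replaces $S$ by its complement, which gives the stated volume. ∎

## 4. Factors of small Mahler measure

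In this section we prove Theorem 1.5. As in the work of Smyth [8] and of Borwein, Hare, and Mossinghoff [2], we write $\widetilde g/g$ as a quotient of two analytic functions of constant modulus on the unit circle, and we estimate their coefficients.

Let $g$ satisfy the hypotheses, with $M=M(g)\le\sqrt3$. Put $g^\pm=(g\pm\widetilde g)/2\in\mathbb Z[z]$. Choose $x=\pm z^a$, where $a\ge1$, so that the lowest term of $g^-$ is a positive multiple of $x$. Put $X=x^2$.

A root of $g$ on the unit circle would be a root of $\widetilde g$, so there is none. Let $\omega$ be the normalized real polynomial obtained from $g$ by replacing each root $\alpha$ inside the circle by $1/\overline\alpha$. Then $|g|=|\widetilde g|=M|\omega|$ on the circle. The functions
$$P=\frac{g^+}{\omega},\qquad R=\frac{g^-}{x\omega}$$
are analytic on the closed unit disc and have real Taylor coefficients. They satisfy $|P\pm xR|=M$ on the circle.

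**Lemma 4.1.** *Let $T$ be a real Laurent polynomial, and put $U=P+XTR$ and $V=R+TP$. Then*
$$\|U\|^2+\|V\|^2\le3(1+\|T\|^2).\tag{2}$$

*Proof.* We have $U\pm xV=(1\pm xT)(P\pm xR)$. The parallelogram law gives $|U|^2+|V|^2=M^2(1+|T|^2)$ on the circle. Now take means. ∎

We have $P(0)=1$, and $R(0)$ is a positive integer. Taking $T=0$ in (2) shows that $R(0)=1$ and that every coefficient of $R$ has modulus at most 1.

Consider the integer polynomial $A=g^+-(1-X)g^-/x$, which vanishes at 0. If $A=0$, then $g=\gamma_3(x)g^-/x$ and $\widetilde g=\gamma_3(-x)g^-/x$, so coprimality gives $g=\gamma_3(x)$. Assume from now on that $A\ne0$. Write its lowest term as $\kappa y$, where $y=\pm z^b$ and $\kappa,b$ are positive integers. Then
$$P-R+XR=\kappa y+O(z^{b+1}).\tag{3}$$

For a signed monomial $w=\pm z^r$ and a Laurent series $F$, let $F[w]$ be the number such that the term of degree $r$ in $F$ is $F[w]\,w$. We bound the left side of (2) from below by keeping a few coefficients of distinct degrees. Whenever we know a linear combination of some of them, we apply the Cauchy–Schwarz inequality to it.

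First take $T=1/\varphi$. Then $U[1]=1$ and $V[1]=\varphi$. Also $\varphi U-V=P-R+XR$, so $\varphi U[y]-V[y]=\kappa$. Thus
$$1+\varphi^2+\frac{\kappa^2}{1+\varphi^2}\le3(1+\varphi^{-2}),$$
which gives $\kappa^2<2$. So $\kappa=1$.

**Lemma 4.2.** *We have $y=X$.*

*Proof.* We contradict (2) in each of the other cases.

*Case 1: $b>2a$.* Take $T=1/\varphi+0.4\,y/X-0.2\,y$. The right side of (2) is less than $4.75$. We have $U[1]=1$, $V[1]=\varphi$, and
$$\begin{aligned}U[X]&=P[X]+1/\varphi,\\ U[y]&=P[y]+R[y/X]/\varphi+0.4,\\ V[y]&=R[y]+P[y]/\varphi+0.4P[X]-0.2.\end{aligned}$$
By (3), $\varphi U[y]-V[y]+0.4U[X]=1.2+0.4\sqrt5$. So the left side of (2) is at least
$$1+\varphi^2+\frac{(1.2+0.4\sqrt5)^2}{\varphi^2+1.16}>4.77.$$

*Case 2: $a\le b<2a$.* Take $T=0.4+0.2\,y/X-0.2\,y$. The right side of (2) is $3.72$. Put $t=P[X/y]$ and $t'=R[X/y]$. By (3), $R[y]=P[y]-1$, so
$$\begin{aligned}U[1]&=1,&U[y]&=P[y]+0.2,&U[X]&=P[X]+0.4+0.2t',\\ V[y/X]&=0.2,&V[1]&=1.4+0.2t,&V[y]&=1.4P[y]+0.2P[X]-1.2.\end{aligned}$$

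If $b>a$, then the degree of $X/y$ lies strictly between 0 and $b$. Hence $t'=t=U[X/y]$, and
$$1.4U[y]+0.2U[X]-V[y]=1.56+0.04t.$$
The left side of (2) is then at least
$$1.04+t^2+(1.4+0.2t)^2+\frac{(1.56+0.04t)^2}{3}\ \ge\ 3.8112+0.6016t+1.04t^2\ >\ 3.724.$$

If $b=a$, then $X/y=y$, so $P[y]=t$ and $t'=t-1$. Now $0.2U[X]-V[y]=1.24-1.36t$, and the left side of (2) is at least
$$1.04+(t+0.2)^2+(1.4+0.2t)^2+\frac{(1.24-1.36t)^2}{1.04}.$$
The minimum of this quadratic is $4.056\ldots$.

*Case 3: $b<a$.* Take $T=0.4+0.2/y-0.2\,y$. The right side of (2) is again $3.72$. Put $t=P[y]$, so that $R[y]=t-1$. Then
$$\begin{aligned}U[1]&=1,&U[y]&=t,&U[y^2]&=P[y^2]+0.2R[y^3/X],\\ V[1/y]&=0.2,&V[1]&=1.4+0.2t,&V[y]&=1.4t+0.2P[y^2]-1.2.\end{aligned}$$
If $t\ge0.8$, the four coefficients in the first two columns already contribute more than 4. If $t<0.8$, then $|R[y^3/X]|\le1$ gives
$$0.2U[y^2]-V[y]\ge1.16-1.4t>0.$$
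The left side of (2) is then at least
$$1.04+t^2+(1.4+0.2t)^2+\frac{(1.16-1.4t)^2}{1.04}.$$
The minimum of this quadratic is $3.732\ldots$.

*Case 4: $y=-X$.* Here (3) gives $R[X]=P[X]+2$. Take $T=0.4$, so that the right side of (2) is $3.48$. We have $U[1]=1$, $V[1]=1.4$, and $V[X]-1.4U[X]=1.44$. The left side is at least $2.96+1.44^2/2.96>3.66$. ∎

The next lemma completes the proof of Theorem 1.5.

**Lemma 4.3.** *We have $g=\gamma_5(x)$.*

*Proof.* Write $\gamma=\gamma_5(x)$, so that $\widetilde\gamma=\gamma_5(-x)$ and
$$(1+x)\widetilde\gamma-(1-x)\gamma=2x^5.\tag{4}$$
Since $y=X$, equation (3) gives $P-R=O(z^{2a+1})$. Hence $\widetilde g/g=(1-x)/(1+x)+O(z^{3a+1})$. By (4), the same holds for $\widetilde\gamma/\gamma$. So the integer polynomial
$$\Delta=(g\widetilde\gamma-\widetilde g\gamma)/2$$
is divisible by $z^{3a+1}$. Equation (4) also shows that $\gamma$ and $\widetilde\gamma$ are coprime, so $\Delta=0$ implies $g=\gamma$. Suppose that $\Delta\ne0$. Then $M(\Delta)\ge1$.

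Let $c\in(0.580,0.581)$ satisfy $1-c-c^2-c^3+c^4=0$. Put $e=c/(1-c)$, so that $e^2=1+c+c^2$, and let
$$N_\pm=c\pm ex+X,\qquad D_\pm=1\pm ex+cX.$$
Then $N_+D_-=c\gamma$ and $N_-D_+=c\widetilde\gamma$, and $|N_\pm|=|D_\pm|\ne0$ on the unit circle. Define
$$H_+=\frac{D_+\,g}{N_+},\qquad H_-=\frac{D_-\,\widetilde g}{N_-}.$$
Both have modulus $|g|$ on the circle, and $H_+-H_-=2c\Delta/(N_+N_-)$.

Put $s=x+1/x$, $\lambda=(1-c)/(1+c)$, and $W=2-c+2c^2$. Then $N_\pm\overline{N_\pm}=W\pm e(1+c)s+cs^2$. Since $\lambda e(1+c)=c$, the Laurent polynomials
$$\theta_\pm=\frac{(1\mp\lambda s)N_\pm\overline{N_\pm}}{2W}$$
have sum 1. They are real on the circle. Let $\Psi=\theta_+H_++\theta_-H_-$, which is a Laurent polynomial. On the circle,
$$|g|^2=|\Psi|^2+\theta_+\theta_-|H_+-H_-|^2=|\Psi|^2+\frac{(1-\lambda^2s^2)c^2}{W^2}\,|\Delta|^2.\tag{5}$$

Now $\Psi=H_+-\theta_-(H_+-H_-)$. At $z=0$, the factor $\theta_-$ has a pole of order $3a$, while $H_+-H_-$ vanishes to higher order. So $\Psi$ is a polynomial with $\Psi(0)=1/c$, and $M(\Psi)\ge1/c$.

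We have $s^2\le4$ on the circle, $\lambda<0.266$, and $W<2.1$. So (5) and Lemma 2.3 give
$$M^2\ge\frac1{c^2}+\frac{(1-4\lambda^2)c^2}{W^2}>2.96+0.05>3,$$
a contradiction. ∎

## 5. Classes of large volume

The two exceptions in Theorem 1.5 have measure too small to give Theorem 1.2 directly. We compensate by showing that each forces a binary sequence to split into disjoint copies of it. We keep the notation $g^\pm=(g\pm\widetilde g)/2$.

**Lemma 5.1.** *Let $g=\gamma_d(x)$, where $d\in\{3,5\}$ and $x=\pm z^a$ with $a\ge1$. Suppose that $H\in\mathbb Z[z]$ and that $gH$ and $\widetilde gH$ are normalized binary sequences of length $n$. Then the nonzero coefficients $H_t$ are $\pm1$, and the corresponding blocks $\{t,t+a,\dots,t+(d-1)a\}$ partition $\{0,\dots,n-1\}$.*

*Proof.* Modulo 2 we have $H\equiv J_a\,(1-z^n)/(1-z^{da})$, and $\deg H<n$. So $H_j$ is even whenever $d\nmid\lfloor j/a\rfloor$. Fix $r$ with $0\le r<a$, and write the part of $H$ in degrees congruent to $r$ modulo $a$ as $z^r\sum_{i\in\mathbb Z}\eta_ix^i$. Then $\eta_i$ is even whenever $d\nmid i$.

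The coefficients of $g^+H$ and $g^-H$ lie in $\{0,\pm1\}$, so their even coefficients vanish. If $d=3$, then $g^-=x$, and so $\eta_i=0$ whenever $3\nmid i$. If $d=5$, then $g^-=x-x^3$ and $g^+=1-x^2+x^4$. For each multiple $i$ of 5, the even numbers
$$\eta_{i-1}-\eta_{i-3},\qquad\eta_{i+1}-\eta_{i-1},\qquad\eta_{i+3}-\eta_{i+1},\qquad\eta_{i+1}-\eta_{i-1}+\eta_{i-3}$$
therefore vanish. Hence $\eta_{i\pm1}=\eta_{i\pm3}=0$.

In both cases $H_j=0$ unless $d\mid\lfloor j/a\rfloor$. So the blocks are disjoint, and the conclusion follows because $gH$ is binary. ∎

The next lemma shows that, when signs are read as bits, the sequences $f_S$ form a coset of a linear code.

**Lemma 5.2.** *Under the hypotheses of Theorem 1.2, let $\tau(j)$ be the set of $i$ for which $f_{\{i\}}$ and $f$ differ in degree $j$. For all real $s_1,t_1,\dots,s_k,t_k$, the coefficient of $z^j$ in*
$$\Phi=h\prod_{i=1}^k(s_ig_i^++t_ig_i^-)$$
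*is $f_j\prod_{i\notin\tau(j)}s_i\prod_{i\in\tau(j)}t_i$.*

*Proof.* Write $f_S=J_n-2B_S$, where $B_S$ has coefficients 0 and 1. For $i\notin S$, we have $f_{S\cup\{i\}}f=f_Sf_{\{i\}}$. Reducing modulo 4, dividing by 2, and cancelling $J_n$ in $\mathbb F_2[z]$ gives
$$B_{S\cup\{i\}}+B_S\equiv B_{\{i\}}+B_\varnothing\pmod2.$$
By induction, the coefficient of $z^j$ in $f_S$ is $(-1)^{|S\cap\tau(j)|}f_j$. Now expand $\Phi$ using $s_ig_i^++t_ig_i^-=\frac{s_i+t_i}2g_i+\frac{s_i-t_i}2\widetilde{g_i}$. ∎

*Proof of Theorem 1.2.* Moving $\gcd(g_i,\widetilde{g_i})$ from $g_i$ into $h$ changes no $f_S$. So we may assume that each $g_i$ is nonconstant and coprime to $\widetilde{g_i}$. Its leading coefficient is $\pm1$, and $\widetilde{g_i}\equiv g_i\pmod2$ by Lemma 3.1.

For $d\in\{3,5\}$, let $I_d$ be the set of $i$ for which $g_i=\gamma_d(x_i)$ with $x_i=\pm z^{a_i}$. Let $I$ be the set of remaining indices. By Theorem 1.5, $M(g_i)^2>3$ for $i\in I$. In Lemma 5.2, make the following choices.

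| Index | $(s_i,t_i)$ | Factor of $\Phi$ | Its squared measure |
|---|---|---|---|
| $i\in I_3$ | $(0,1)$ | $x_i$ | $1$ |
| $i\in I_5$ | $(1,2)$ | $(1+x_i-x_i^2)^2$ | $\varphi^4$ |
| $i\in I$ | $(1,1)$ | $g_i$ | $M(g_i)^2$ |

Then $\|\Phi\|^2=\sum_{j=0}^{n-1}\prod_iw_i(j)$, where $w_i(j)$ is $t_i^2$ if $i\in\tau(j)$ and $s_i^2$ otherwise.

Fix $i\in I_3\cup I_5$. Apply Lemma 5.1 with $g=g_i$ to $H=f/g_i$, and to $H=f_{\{l\}}/g_i$ for each $l\ne i$. These quotients are congruent modulo 2, so they all give the same blocks. On each block, $f_{\{l\}}$ equals $f$ or $-f$. Thus every $w_l$ with $l\ne i$ is constant on each block.

On the other hand, $i\in\tau(j)$ exactly at the positions occupied by the translate of $g_i^-$ in each block. That is one position of three if $i\in I_3$, and two of five if $i\in I_5$. So the sum is unchanged if we replace $w_i$ by its average over a block, which is $1/3$ or $11/5$ respectively. Doing this for each such $i$ in turn gives
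$$\|\Phi\|^2=n\left(\tfrac13\right)^{|I_3|}\left(\tfrac{11}5\right)^{|I_5|}.$$
Since $\|\Phi\|\ge M(\Phi)$, $M(h)\ge1$, and $5\varphi^4/11=3.11\ldots$, we conclude that
$$n\ \ge\ 3^{|I_3|}\left(\frac{5\varphi^4}{11}\right)^{|I_5|}\prod_{i\in I}M(g_i)^2\ \ge\ 3^k.$$

If $n=3^k$, then $I_5$ and $I$ are empty and $\|h\|=\|\Phi\|=1$. So $f=\prod_i\gamma_3(\pm z^{a_i})$. As $f$ has $3^k$ terms, the sums $\sum_i\epsilon_ia_i$ with $\epsilon_i\in\{0,1,2\}$ represent each of $0,\dots,3^k-1$ exactly once.

Arrange the $a_i$ in increasing order. Suppose that the first $r$ of them are $1,3,\dots,3^{r-1}$, where $0\le r<k$. Uniqueness of representations gives $a_{r+1}\ge3^r$, and the need to represent $3^r$ gives $a_{r+1}\le3^r$. By induction, $f$ has the form (1). ∎

*Proof of Corollary 1.3.* Take a class of $2$-admissible length $n>3$, and let $k$ be as in Theorem 1.1. If $k=0$, the volume is $1<\frac12n^{\log_32}$. Otherwise the volume is $2^{k-1}$, and Theorem 1.2 gives $n\ge3^k$. This proves the bound and shows that equality forces (1).

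Conversely, let $k\ge1$. The $2^k$ sequences (1) are distinct binary sequences of length $3^k$. They are equicorrelational, because changing a sign reverses a factor. Their class has volume at least $2^{k-1}$, and hence exactly $2^{k-1}$ by Theorems 1.1 and 1.2. The remaining assertions follow. ∎

*Proof of Corollary 1.4.* For $s\in\{0,1\}^n$, let $b_j$ be the number of ones among its first $j$ letters, and put
$$Q_s(u,v)=\sum_{j=0}^nu^{j-b_j}v^{b_j}.$$
For $Q\in\mathbb Z[u,v]$, put $Q^*=u^{\deg_uQ}v^{\deg_vQ}Q(1/u,1/v)$. Factor $Q_s$ into irreducibles $Q_1\cdots Q_l$ with constant terms 1. By [1, Theorem 8], the polynomials $Q_{s'}$ with $s'$ equicomposable to $s$ are exactly the products obtained by replacing some of the $Q_i$ by $Q_i^*$. In particular, each $Q_i^*$ has constant term 1. Number the factors so that $Q_i^*\ne Q_i$ exactly when $i\le k$. There are then at most $2^k$ such strings $s'$.

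The map $s'\mapsto Q_{s'}(z,-z)$ is injective, and its values are normalized binary sequences of length $n+1$. Put $g_i=Q_i(z,-z)$. The polynomial $Q_i^*(z,-z)$ is normalized and associate to $\overline{g_i}$, so it equals $\widetilde{g_i}$. Injectivity shows that $\widetilde{g_i}\ne g_i$ for $i\le k$. Theorem 1.2, with $h=g_{k+1}\cdots g_l$, now gives $3^k\le n+1$. ∎

## 6. A class of volume three

*Proof of Proposition 1.7.* Let $\zeta=e^{\pi i/3}$, and put
$$\begin{aligned}g_1&=1+z+\zeta z^2,&\widetilde{g_1}&=1+\zeta z+\zeta z^2,\\ g_2&=1+\zeta^2z+\zeta^5z^2,&\widetilde{g_2}&=1+\zeta^3z+\zeta^5z^2,\\ g_3&=1+\zeta^5z+\zeta^4z^2+\zeta^2z^3,&\widetilde{g_3}&=1+\zeta^4z+\zeta^3z^2+\zeta^2z^3.\end{aligned}$$

A root of $g_i$ in $\mathbb Q(\zeta)$ would be a unit of $\mathbb Z[\zeta]$. It would have modulus 1, and so it would also be a root of $g_i-\widetilde{g_i}$. This difference is a monomial for $i=1,2$. For $i=3$ its only nonzero root is $\zeta^4$, and $g_3(\zeta^4)=\zeta\ne0$. Thus the six polynomials are distinct irreducibles over $\mathbb Q(\zeta)$.

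By Lemma 2.1, exactly eight normalized sequences over $\mathbb Q(\zeta)$ are equicorrelational to $g_1g_2g_3$. They form four pairs under reversal, and each pair has one member divisible by $g_3$. Three of these members are $6$-ary of length 8, with terms $\zeta^r$ for the following exponents $r$:
$$\begin{aligned}g_1g_2g_3&:\ (0,0,0,5,4,3,5,2),\\ \widetilde{g_1}g_2g_3&:\ (0,1,0,0,4,5,4,2),\\ g_1\widetilde{g_2}g_3&:\ (0,5,4,4,4,3,0,2).\end{aligned}$$
The fourth, $\widetilde{g_1}\widetilde{g_2}g_3$, is not $6$-ary, because its coefficient of $z$ is $\zeta+\zeta^3+\zeta^5=0$. So the volume is 3. ∎
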